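# Bias compression in longitudinal mixed models when the covariance matrix is estimated

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lockwood and McCaffrey showed that the inverse covariance matrix of a long series of measurements nearly annihilates the loadings of latent individual factors. They inferred that mixed models can compress the bias caused by selection on those factors. Their theorem treats the covariance matrix as known, restricts the residual covariance, and does not bound the bias. This article bounds, in finite samples, the bias of the maximum likelihood and restricted maximum likelihood estimators with an unstructured covariance matrix. Under a quantitative identification condition the bias is of order $\lambda^{-1/2}$ plus an exponentially small term, where $\lambda$ is the signal to noise ratio of the weakest factor. The residual covariance is arbitrary, and the numbers of measurements and of coefficients may both be proportional to the number of individuals. No estimator improves on the order $\lambda^{-1/2}$. We also prove the original conclusion for the estimated matrix, and replace the original restriction on the residual covariance by one that is necessary and sufficient.

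**Keywords and phrases:** longitudinal data, mixed models, interactive effects, restricted maximum likelihood, selection bias.

## Contents

1. Introduction
2. The Mixed Model Estimator with Known Covariance
3. Extension to an Estimated Covariance Matrix
4. Examples
5. Discussion
6. Appendix A

## 1. Introduction

Repeated measurements carry information about individual traits that are never recorded. When students are assigned to programs or classrooms on the basis of such traits, that information is the main protection against selection bias. A mixed model with an unstructured covariance matrix uses it without asking how many traits there are or how each test reflects them. However, the model assumes that the traits are unrelated to assignment, so its use under selection needs justification.

Lockwood and McCaffrey (13) supplied one. Let $A$ hold the loadings of $T$ measurements on latent factors with covariance $S$, let $\Psi$ be the residual covariance, and put $R=ASA'+\Psi$. Their theorem says that the elements of $R^{-1}A$ tend to zero uniformly as $T\to\infty$ under two conditions:

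1. the smallest eigenvalue of $A'\Psi^{-1}A$ diverges;
2. the absolute row sums of $\Psi^{-1/2}$ are bounded.

They left two main questions. One is when this makes the bias small, particularly if the number of coefficients grows with $T$. The other is whether the property survives estimation of $R$, which they conjectured on the evidence of simulations. The second question is delicate because $R$ is estimated from residuals that are themselves biased.

The closest later work is by Avarucci and Zaffaroni (2). They obtain $\|R^{-1}A\|^2=O(1/T)$ for strong factors when the eigenvalues of $\Psi$ are bounded above and below. They also treat feasible generalized least squares (GLS) for unit-specific slopes on a fixed number of regressors with idiosyncratic variation. With $n$ individuals, they require $T/n\to0$ for consistency and $T^3/n^2\to0$ for asymptotic normality. We study common coefficients, as in (13), so the two feasible theories are not nested.

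Other likelihood methods specify the factor structure (4; 5; 10). A large literature instead removes or penalizes an estimated low-rank component (1; 3; 6; 14; 15), under bounds on the size and dependence of the noise. Finite-sample analyses of regression with an unknown error covariance, such as (7), take the regressors to be exogenous. We know of no earlier finite-sample bias bound for the ordinary unstructured mixed model under selection.

The goal of this article is to prove such a bound, for both maximum likelihood (ML) and restricted maximum likelihood (REML). It allows any $\Psi$, factors of very different strengths, and low-rank regressors such as a treatment given once. With $k$ coefficients, it needs $n$ only to be of order $T+k$.

Section 2 gives the sharp form of the theorem for known $R$. Section 3 states the main theorem and a matching lower bound. Section 4 returns to the examples of (13), and shows that a fixed number of feasible GLS steps can fail where ML and REML succeed. Section 5 discusses limitations. The theorems and propositions are proved in Appendix A.

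## 2. The Mixed Model Estimator with Known Covariance

### 2.1. Model Specification

The $T$ scores of student $i=1,\dots,n$ satisfy
$$Y_i=Z_i\theta+A\delta_i+\epsilon_i. \tag{1}$$
Here $\theta\in\mathbb R^k$, the stacked design has full column rank, and $A$ is $T\times d$ of rank $d$, with $1\le d<T$. We condition on all the $Z_i$ and $\delta_i$, so selection on the factors may take any form. The errors have conditional mean zero and a positive definite average covariance $\Psi$. We put $S=n^{-1}\sum_i\delta_i\delta_i'$ and assume it is positive definite.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the spectral norm. Let $F$, $E$ and $W(b)$ be the $n\times T$ matrices whose $i$th rows are the transposes of
$$n^{-1/2}\Psi^{-1/2}A\delta_i,\qquad n^{-1/2}\Psi^{-1/2}\epsilon_i,\qquad n^{-1/2}\Psi^{-1/2}Z_ib .$$
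Put $\mathcal L=\{W(b):b\in\mathbb R^k\}$. Errors in $\theta$ are measured by
$$\|b\|_Z^2=\|W(b)\|^2=\frac1n\sum_i b'Z_i'\Psi^{-1}Z_ib .$$
This norm averages over students but sums over measurements.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $S^{1/2}A'\Psi^{-1}AS^{1/2}$, which are the nonzero eigenvalues of $F'F$. Let $\Pi$ be the projection onto the row space of $F$, and define
$$\lambda=\lambda_d,\qquad \eta^2=\sum_{j=1}^d\frac1{\lambda_j}\le\frac d\lambda,\qquad \psi_t^2=(\Psi^{-1})_{tt},\qquad \omega=\min_{0\ne W\in\mathcal L}\frac{\|W(I-\Pi)\|^2}{\|W\|^2}.$$
When the eigenvalues of $S$ are bounded above and below, condition 1 says that $\lambda\to\infty$. The number $\omega$ generalizes the within-student share of the variation in the regressors.

If the model also has a free mean for each measurement, we first replace the $n$ students by $n-1$ orthonormal contrasts. This leaves the GLS, ML and REML estimates of $\theta$ unchanged and gives another model of the form of Equation 1. All assumptions and conclusions then refer to that model. Up to a common scale factor, $F$ and $W(b)$ may be computed from centered data.

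### 2.2. Bias Compression for Known $R$

Let $\hat\theta_R$ be the GLS estimator based on $R=ASA'+\Psi$. Write $[M]_t$ for row $t$ of a matrix $M$.

**Theorem 1.** *Suppose $\lambda\ge1$.*

*(a) For every $t$,*
$$\big\|[R^{-1}AS^{1/2}]_t\big\|\le\psi_t\frac{\sqrt\lambda}{1+\lambda}.$$
*Given $\Psi$, $S$, $t$ and $\lambda$, equality holds for some $A$. For fixed $S$ and a given sequence of matrices $\Psi$, condition 1 implies that the elements of $R^{-1}A$ tend to zero uniformly, for every sequence of loadings, if and only if $\max_t\psi_t$ is bounded.*

*(b) For any $k$, if $\omega>0$ then $\|\mathbb E\hat\theta_R-\theta\|_Z\le\eta/\omega$.*

Part (a) is a matrix statement, valid for any positive definite $S$. It contains the theorem of (13), because $\psi_t$ is the Euclidean norm of row $t$ of $\Psi^{-1/2}$. It is strictly stronger: if $\Psi^{-1}=I+\mathbf 1\mathbf 1'$, then $\psi_t^2=2$ while the rows of $\Psi^{-1/2}$ sum to $\sqrt{T+1}$. Bounded $\psi_t$ means that no residual is almost a linear function of the others.

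## 3. Extension to an Estimated Covariance Matrix

### 3.1. Model Specification

The estimator $(\hat\theta,\hat R)$ now minimizes
$$\log\det R+\frac1n\sum_i(Y_i-Z_i\vartheta)'R^{-1}(Y_i-Z_i\vartheta)+g(R) \tag{2}$$
over all $\vartheta\in\mathbb R^k$ and all positive definite $R$. For ML, $g=0$. For REML, $g(R)=n^{-1}\log\det\sum_iZ_i'R^{-1}Z_i$. Neither estimator uses $d$, $A$ or $\Psi$.

We assume that, for some $K\ge1$:

- **(E1)** $E$ and $-E$ have the same distribution.
- **(E2)** $P(|\varphi(E)-\mathbb E\varphi(E)|>x)\le2\exp(-nx^2/K^2)$ for all 1-Lipschitz real functions $\varphi$ and all $x>0$.
- **(E3)** $P(\|Ev-w\|\le x)\le(Kx)^n$ for all unit vectors $v$, all $w\in\mathbb R^n$ and all $x>0$.

Independent $N(0,\Psi)$ errors satisfy these with $K=2$, whatever $\Psi$ is. With a larger $K$, so do jointly normal errors whose covariance lies between constant multiples of $I_n\otimes\Psi$. This allows heteroskedasticity and correlation across students. Normality is not required; for example, $\sqrt nE$ may have independent standardized uniform entries.

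When $R$ is unknown, a lower bound on $\omega$ no longer identifies $\theta$. Let $F$ and $\tilde F$ have rank one, equal norms, orthogonal row spaces and orthogonal column spaces, and take $k=1$ with $W(1)=F-\tilde F$. Then $(\theta,F)$ and $(\theta+1,\tilde F)$ produce the same data, although both have $\omega=1/2$.

We therefore require that an error in $\theta$ create an additional factor. Let $e_j(G)$ be the $j$th elementary symmetric function of the squared singular values of $G$. Equivalently, it is the sum of the principal $j\times j$ minors of $G'G$. Define
$$\kappa=\inf_{0\ne W\in\mathcal L}\frac{e_{d+1}(F-W)}{e_d(F)\,\|W\|^2}. \tag{3}$$
The numerator vanishes at $W(b)$ exactly when $\theta+b$ reproduces the mean of the data with at most $d$ factors. Thus $\kappa$ measures the strength of identification. The appendix shows that $\kappa\le\omega\le1$.

### 3.2. Bias Compression Under ML and REML

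**Theorem 2.** *Assume (E1)–(E3) and $\kappa>0$. There are positive constants $C_0,C,c$, depending only on $K$, with the following property. Suppose*
$$\lambda\ge C_0\,d^2/\kappa^2,\qquad n\ge C_0\,(T+k)\,d^2/\kappa^2,$$
*and put $r=\kappa^{-1}\{\eta+\exp(-cn\kappa^2/d^2)\}$. Then, for both ML and REML, a global minimizer of Equation 2 exists almost surely, and every measurable choice of minimizer satisfies*

$$\text{(a)}\qquad \|\mathbb E\hat\theta-\theta\|_Z\le Cr;$$

$$\text{(b)}\qquad \mathbb E\|\hat\theta-\theta\|_Z^2\le C\Big(r^2+\frac k{\kappa n}\Big);$$

$$\text{(c)}\qquad \mathbb E\max_t\frac{\|[\hat R^{-1}AS^{1/2}]_t\|}{\psi_t}\le C\Big(r+\sqrt{\frac k{\kappa n}}+\sqrt{\frac{d\log T}n}\Big).$$

Fix $d$ and keep $\kappa$ away from zero. Part (a) then bounds the bias by a constant times $\lambda^{-1/2}+e^{-c'n}$, for some $c'>0$. It contains no term in $T/n$ or $k/n$, although $T(T+1)/2$ covariance parameters have been estimated.

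Part (c) is the theorem of (13) for $\hat R$. Suppose also that the eigenvalues of $S$ are bounded above and below, that $\max_t\psi_t$ is bounded, and that $k/n\to0$. Then condition 1 makes the largest absolute element of $\hat R^{-1}A$ tend to zero in mean, even when $T$ is a small fixed fraction of $n$.

The next result bounds $\kappa$ for three kinds of design. Let $\mathcal F$ be the column space of $F$. Let $\mathcal C_t$ be the space of $t$th columns of the matrices in $\mathcal L$; for diagonal $\Psi$, this is the span of the regressors at time $t$.

**Proposition 1.** *Let $0<\tau\le1$.*

*(a) (Changing assignments.) Suppose $\|x+\sum_{t\in J}w_t\|^2\ge\tau(\|x\|^2+\sum_{t\in J}\|w_t\|^2)$ whenever $|J|=d+1$, $x\in\mathcal F$ and $w_t\in\mathcal C_t$. Then $\kappa\ge\tau^{d+1}(1-\max_t\Pi_{tt})$.*

*(b) (Imperfect selection.) Suppose the squared canonical correlations between $\mathcal F$ and $\mathcal C=\sum_t\mathcal C_t$ are at most $1-\tau$. Then $\kappa\ge\tau^d\omega$.*

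*(c) (High-rank regressors.) Suppose the singular values of every $W\in\mathcal L$ satisfy $\sum_{j>2d}\sigma_j^2(W)\ge\tau\|W\|^2$. Then $\kappa\ge\tau^{d+1}/\{4^d(d+1)!\}$.*

The hypothesis of (c) is a version of the non-collinearity condition of (14). Parts (a) and (b) admit low-rank regressors.

### 3.3. Sharpness

**Proposition 2.** *For every $T\ge2$ and $L\ge1$ there are two models with $d=k=1$, and with independent, identically distributed, jointly normal regressors, factors and errors across students, such that:*

1. *the observed data have the same distribution in both, for every $n$;*
2. *the two values of $\theta$ differ by $(8L)^{-1/2}$;*
3. *in both, with probability tending to one as $n\to\infty$, we have $\kappa\ge1/5$, $L/2\le\lambda\le2L$ and $|b|/2\le\|b\|_Z\le2|b|$.*

Every estimator therefore misses $\theta$ by at least $(32L)^{-1/2}$ with probability at least $1/2$ in one of the two models, however large $n$ is. The term $k/n$ in Theorem 2(b) is also unavoidable, since it is the minimax risk under normal errors when $F$ and $\Psi$ are known. For ML, the order $T+k$ of the sample size cannot be lowered in general. The likelihood is unbounded if $n<T$. It is also unbounded if $\{Wv:W\in\mathcal L\}=\mathbb R^n$ for some $v$, which holds for generic designs once $k\ge n$.

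## 4. Examples

### 4.1. Example 1: Treatment That Varies over Time

Take the first simulation design of (13). It has one standard normal factor, loadings $a_t\in[0.7,0.9]$, and independent normal errors with variances $1-a_t^2$. Let the treatments $z_{it}$ be independent given $\delta_i$, with log odds $\delta_i$, and give each time its own mean and treatment effect.

The correlation matrix of $(\delta_i,z_{is},z_{it})$ is the same positive definite matrix for all $s\ne t$. Its sample versions converge uniformly when $(\log T)/n\to0$. Also, $\lambda$ is of order $T$ and $\max_t\Pi_{tt}=O(1/T)$. So with probability tending to one over assignments and factors, Proposition 1(a) keeps $\kappa$ away from zero.

Once $T$ and $n/T$ exceed suitable constants, Theorem 2 shows that the *sum* of the $T$ squared biases is $O(1/T)$ for both ML and REML. If there is a single common effect, its bias is $O(1/T)$.

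It was also conjectured in (13) that consistency holds when the loadings and the fraction of untreated scores stay away from zero. For general assignment patterns with time-specific effects, more is needed. Let two groups receive treatment in alternation, so that each student is untreated half the time. The mean model is then saturated in group and time. For any $R$, GLS returns differences of group means, with biases $\pm a_t(\bar\delta_{(1)}-\bar\delta_{(2)})$. In this design $\omega=\kappa=0$.

### 4.2. Example 2: Treatment in the Final Period

Let a single regressor $z_i$ enter only the last score, and let $\Psi$ be diagonal. If $\hat\rho$ is the sample multiple correlation of $z_i$ with the factors, Proposition 1(b) gives
$$\kappa\ge(1-\hat\rho^2)^d(1-\Pi_{TT}).$$
This is the design in which (13) simulated REML, and Theorem 2 applies to it.

The way $R$ is estimated matters here. Take $A=\mathbf 1$, $\Psi=I$, and $(z_i,\delta_i)$ standard bivariate normal with correlation $\rho\in(0,1)$. Start from ordinary least squares, and alternate between the sample covariance of the residuals and GLS. Let $n\to\infty$, so that the initial error is $\rho$.

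Write $u$ for the last coordinate vector and $\Omega=I+(1-\rho^2)\mathbf 1\mathbf 1'$. An error $b$ gives residual covariance $\Omega+mm'$, where $m=\rho\mathbf 1-bu$. By the Sherman–Morrison formula, the next error is
$$b+\frac{u'\Omega^{-1}m}{(u'\Omega^{-1}u)(1+m'\Omega^{-1}m)-(u'\Omega^{-1}m)^2}.$$
As $T\to\infty$, we have $u'\Omega^{-1}u\to1$, $u'\Omega^{-1}\mathbf 1\to0$ and $\mathbf 1'\Omega^{-1}\mathbf 1\to(1-\rho^2)^{-1}$. The display therefore tends to $\rho^2b$, locally uniformly in $b$.

After $j$ steps the error tends to $\rho^{2j+1}$, so no fixed number of steps removes the bias. The value of iterating GLS from an inconsistent start was shown for dynamic panels in (16).

### 4.3. Example 3: Group Effects with Random Growth

In the linear growth model with $\Psi=\sigma^2I$ and well-conditioned $S$, the eigenvalues $\lambda_1$ and $\lambda_2$ have orders $T^3$ and $T$, and $\max_t\Pi_{tt}=O(1/T)$. Theorem 2 places no limit on $\lambda_1/\lambda_2$.

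Suppose that students are regrouped each period into groups of size $s$ whose effects do not persist, so that $k\le nT/s$. If the regrouping satisfies Proposition 1(a) with fixed $\tau$, then for large $T$ and $s/T$ the bias is $O(T^{-1/2})$ in the norm $\|\cdot\|_Z$. The root mean square bias of the centered group effects is thus $O(1/T)$.

## 5. Discussion

The ML estimator minimizes the log determinant of the residual covariance, which acts as a smooth substitute for rank (9). A large error in $\theta$ adds a factor and raises the determinant, so every global minimizer is near the truth. There the criterion is almost unchanged when the sign of the heterogeneity is reversed. Classical proofs that feasible GLS is unbiased use an exact sign symmetry (11; 12), which selection destroys. Our proof shows that the symmetry is restored up to an error of order $\eta/\kappa$.

The results have limits. Unlike Theorem 1, Theorem 2 makes distributional assumptions on the errors. It concerns complete data and global optimizers, and its constants are not explicit, so it does not certify a particular small study. It also requires $k$ to be at most a small multiple of $n$. Teacher effects with fixed class size and growing $T$ are therefore covered only for known $R$, by Theorem 1(b). Whether REML compresses bias in that setting remains open.

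## 6. Appendix A

### 6.1. Proof of Theorem 1

Put $B=\Psi^{-1/2}AS^{1/2}$. As in (13),
$$R^{-1}AS^{1/2}=\Psi^{-1/2}B(I+B'B)^{-1}.$$
The singular values of $B(I+B'B)^{-1}$ are $\sqrt{\lambda_j}/(1+\lambda_j)\le\sqrt\lambda/(1+\lambda)$, and row $t$ of $\Psi^{-1/2}$ has norm $\psi_t$. This gives the inequality and the sufficiency claim.

Equality holds if $B/\sqrt\lambda$ has orthonormal columns, one of them proportional to that row. If $\max_t\psi_t\to\infty$ along a subsequence, use this choice there, at a maximizing $t$ and with $\lambda=\psi_t^2$. Take $\lambda=T$ elsewhere. Condition 1 holds, but the row norm tends to one along the subsequence. This proves necessity.

For (b), let $W=W(\mathbb E\hat\theta_R-\theta)$. The expected normal equations give $\langle(F-W)(I+F'F)^{-1},W\rangle=0$. Since $(I+F'F)^{-1}\succeq I-\Pi$,
$$\omega\|W\|^2\le\|F(I+F'F)^{-1}\|\,\|W\|\le\eta\|W\|.\qquad\square$$

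### 6.2. Proof of Theorem 2

The proof uses the three lemmas in Section 6.3.

*Coordinates.* The estimators are equivariant under nonsingular transformations of the scores and invariant under rotations of the students. Conditions (E1)–(E3) are preserved by rotations of $E$ on either side. We may therefore whiten by $\Psi^{-1/2}$ and assume
$$F=[D\Lambda^{1/2},\,0],\qquad D=\begin{pmatrix}I_d\\0\end{pmatrix}\in\mathbb R^{n\times d},\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d).$$
For an $n\times T$ matrix $V$, let $V_1$ be its first $d$ columns and $V_2$ the rest. Split $V_2$ into its first $d$ rows $V_{12}$ and the remainder $V_{22}$.

By the Cauchy–Binet formula, $e_{d+1}(F-xV)$ is the sum of the squared minors of order $d+1$. As $x\to0$, those containing the first $d$ rows and columns equal $-x(\det\Lambda)^{1/2}$ times an entry of $V_{22}$, plus $O(x^2)$. The others are $O(x^2)$. Hence
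$$\|V_{22}\|^2\ge\kappa\|V\|^2\qquad(V\in\mathcal L). \tag{A.1}$$
In particular $\kappa\le\omega\le1$.

Put $\mu=0$ for ML and $\mu=k/n$ for REML. Let $\gamma=\gamma_0\kappa/d$, where $\gamma_0$ is a small constant depending on $K$. The generic constants $C,c$ below depend on $K$ but not on $\gamma_0$ or $C_0$. We choose $C_0$ last, so that $n\gamma^2/(T+k)$ is as large as needed and $\lambda^{-1/2}\le\gamma$. Then $\mu\le\gamma^2$, $\eta^2\le d\gamma^2$ and $\eta\le\gamma_0\kappa$.

Apply Lemma 1 to the span of $F$ and $\mathcal L$, obtaining a random variable $\chi$ and a symmetric set $\mathcal E$. Let $\Sigma_W=(F+E-W)'(F+E-W)$. Up to a constant, the criterion is
$$\mathcal Q(W,R)=\log\det R+\operatorname{tr}(R^{-1}\Sigma_W)+g(R),$$
and its minimizing $W$ is $\hat W=W(\hat\theta-\theta)$. For REML, $g(R)=n^{-1}\log\det\mathcal J(R)$. Here $\mathcal J(R)_{ab}=\operatorname{tr}(V^aR^{-1}V^{b\prime})$, and $V^1,\dots,V^k$ is an orthonormal basis of $\mathcal L$.

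*Step 1: existence and a crude bound.* If $R\preceq x\tilde R$, then $g(R)\ge g(\tilde R)-\mu\log x$. So if $x_1\ge\dots\ge x_T$ are the eigenvalues of $\Sigma_W^{-1}R$,
$$\mathcal Q(W,R)\ge\log\det\Sigma_W+T+g(\Sigma_W)+\Big[\sum_j(\log x_j+x_j^{-1}-1)-\mu\log x_1\Big].$$
The bracket is at least $-\mu$, because $\log x\ge1-1/x$. It diverges if any $x_j$ tends to $0$ or $\infty$.

Writing $G=F-W$, we have
$$\Sigma_W\preceq\chi(I+G'G)\preceq2\chi(1+\|W\|^2)(I+F'F)\preceq2\chi^2(1+\|W\|^2)\Sigma_0 .$$
Consequently, $\mathcal Q(W,R)\le\mathcal Q(0,\Sigma_0)$ implies
$$\det\Sigma_W/\det\Sigma_0\le\{2e\chi^2(1+\|W\|^2)\}^{\mu}. \tag{A.2}$$

Now $\det(I+G'G)\ge e_{d+1}(G)\ge\kappa e_d(F)\|W\|^2$ and $\det(I+F'F)\le e^{\eta^2}e_d(F)$. The left side of (A.2) is thus at least $e^{-1}\chi^{-2T}\kappa\|W\|^2$. Since $\mu\le1/2$, it follows that $\|W\|\le C\chi^{2T+1}/\kappa$. By the divergence of the bracket, the sublevel set is compact whenever $\chi<\infty$, so a minimizer exists.

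Lemma 1 and the Cauchy–Schwarz inequality give
$$\mathbb E\big[\chi^2(1+\|\hat W\|)^2;\,E\notin\mathcal E\big]\le\kappa^{-2}C^Te^{-cn\gamma^2}\le\kappa^{-2}e^{-cn\gamma^2/2}. \tag{A.3}$$
This is at most $r^2$ for a suitable constant $c$ in the theorem. The pointwise bounds in Steps 2–5 are for $E\in\mathcal E$, where $\chi\le2$.

*Step 2: every minimizer is near the truth.* Let $G=F-\hat W$, and let $\alpha=C\gamma\le1/2$ be the coefficient in (A.10). With $\ell$ and $\nu$ as in Lemma 1, the inequality
$$\log(1+x)-\frac{\alpha x}{1+x}\ge\log\{1+(1-\alpha)x\}$$
gives
$$\ell(G)-\alpha\nu(G)\ge\log\det\{I+(1-\alpha)G'G\}\ge\log\{e_d(G)+e_{d+1}(G)\}-2\alpha(d+1).$$
Also $\ell(F)+\alpha\nu(F)\le\log e_d(F)+\eta^2+\alpha d$. Apply (A.10) to $G$ and to $F$, and use (A.2). This yields
$$\frac{e_d(G)+e_{d+1}(G)}{e_d(F)}\le e^{Cd\gamma}(1+\|\hat W\|^2)^\mu\le(1+C\gamma_0\kappa)(1+\gamma_0\kappa\|\hat W\|^2).$$

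By Weyl's inequality,
$$e_d(G)/e_d(F)\ge(1-\gamma\|\hat W\|)_+^{2d}\ge1-2\gamma_0\kappa\|\hat W\|.$$
By Equation 3, $e_{d+1}(G)/e_d(F)\ge\kappa\|\hat W\|^2$. Subtracting one and dividing by $\kappa$ gives $\|\hat W\|^2\le C\gamma_0(1+\|\hat W\|+\|\hat W\|^2)$. For small $\gamma_0$, therefore,
$$\hat W\in\mathcal B:=\{W\in\mathcal L:\|W\|\le1/20\}.$$

*Step 3: a convex comparison function.* For $W\in\mathcal B$ put $X_W=[D,E_2-W_2]$ and $N_W=E_{22}-W_{22}$, and define
$$f(W)=\tfrac12\log\det X_W'X_W=\tfrac12\log\det N_W'N_W .$$
By (A.9), applied to $F$ and to $V\in\mathcal L$, we have $\|E_{12}\|_{\rm op}\le\gamma$ and $\|E'V\|\le\gamma\|V\|$. Since also $\|E'E-I\|_{\rm op}\le\gamma$, the singular values of $X_W$ and $N_W$ lie in $[0.9,1.1]$ when $\gamma_0$ is small.

Next, $E_{22}'V_{22}=E_2'V_2-E_{12}'V_{12}$ has norm at most $2\gamma\|V\|$. By (A.1) this is at most $\|V_{22}\|/20$. Hence $\|N_W'V_{22}\|\le\|V_{22}\|/10$. With $N=N_W$, the second derivative of $f$ in the direction $V$ is
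$$\operatorname{tr}\{(N'N)^{-1}V_{22}'V_{22}\}-\tfrac12\operatorname{tr}\big[\{(N'N)^{-1}(N'V_{22}+V_{22}'N)\}^2\big]\ge(0.82-0.04)\|V_{22}\|^2 .$$
Writing $f'(W)[V]$ for the directional derivative, we obtain
$$\{f'(W)-f'(\tilde W)\}[W-\tilde W]\ge\tfrac12\|(W-\tilde W)_{22}\|^2\qquad(W,\tilde W\in\mathcal B). \tag{A.4}$$

We shall use repeatedly that $X\mapsto(X'X)^{-1}$ and $X\mapsto X(X'X)^{-1}$ are Lipschitz in the Frobenius norm, with an absolute constant, on matrices with singular values in $[1/2,2]$. This follows from $P^{-1}-\tilde P^{-1}=P^{-1}(\tilde P-P)\tilde P^{-1}$.

*Step 4: the likelihood equations under sign reversal.* Regard the estimator as a function of $E$, and put
$$(W_+,R_+)=(\hat W(E),\hat R(E)),\qquad(W_-,R_-)=(-\hat W(-E),\hat R(-E)).$$
Then $(W_\pm,R_\pm)$ minimizes the criterion with error $E$ and heterogeneity $\pm F$. Since $\mathcal E$ is symmetric, both $W_\pm$ lie in $\mathcal B$. Define
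$$\Gamma_\pm=\operatorname{diag}(\pm\Lambda^{-1/2},I),\qquad\Gamma_0=\operatorname{diag}(0,I),$$
$$X_\pm=(\pm F+E-W_\pm)\Gamma_\pm,\qquad P_\pm=\Gamma_\pm R_\pm\Gamma_\pm .$$
We have $\|\Gamma_\pm-\Gamma_0\|=\eta$. Also $X_\pm-X_{W_\pm}=(E-W_\pm)(\Gamma_\pm-\Gamma_0)$, which has norm at most $2\eta$.

Differentiating the criterion in $W$ and in $R$ gives
$$\langle X_\pm P_\pm^{-1},V\Gamma_\pm\rangle=0\quad(V\in\mathcal L),\qquad P_\pm=X_\pm'X_\pm+M_\pm . \tag{A.5}$$
For ML, $M_\pm=0$. For REML, with $\mathcal J_\pm=\mathcal J(R_\pm)$,
$$M_\pm=\frac1n\,\Gamma_\pm\Big\{\sum_{a,b}(\mathcal J_\pm^{-1})_{ab}V^{a\prime}V^b\Big\}\Gamma_\pm .$$
In both cases $M_\pm\succeq0$ and $\operatorname{tr}(P_\pm^{-1}M_\pm)=\mu$. Thus $X_\pm'X_\pm\preceq P_\pm\preceq(1-\mu)^{-1}X_\pm'X_\pm$. The eigenvalues of $P_\pm$ therefore lie in $[1/2,2]$, and $\|M_\pm\|\le2\mu$.

Put
$$\Delta_\pm=X_\pm\{(X_\pm'X_\pm)^{-1}-P_\pm^{-1}\}=X_\pm(X_\pm'X_\pm)^{-1}M_\pm P_\pm^{-1}.$$
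We have $f'(W)[V]=-\langle X_W(X_W'X_W)^{-1},V\Gamma_0\rangle$. Replacing $X_{W_\pm}$ by $X_\pm$ in this formula changes it by at most $C\eta\|V\|$. The same bound holds for replacing $\Gamma_\pm$ by $\Gamma_0$ in the first equation of (A.5). Hence
$$\big|f'(W_\pm)[V]+\langle\Delta_\pm,V\Gamma_0\rangle\big|\le C\eta\|V\|,\qquad\|\Delta_\pm\|\le C\mu . \tag{A.6}$$

*Step 5: the two solutions are close.* Let $w=\|W_+-W_-\|$. We claim that
$$\|\Delta_+-\Delta_-\|\le C\gamma_0\kappa w+C\eta. \tag{A.7}$$
Only REML needs an argument. Note first that $\|X_+-X_-\|\le w+4\eta$, so
$$\|P_+-P_-\|\le C(w+\eta)+\|M_+-M_-\|.$$

The quadratic form of $\mathcal J_\pm$ on $\mathcal L$ is $q_\pm(V)=\operatorname{tr}(V\Gamma_\pm P_\pm^{-1}\Gamma_\pm V')$. Since $\|V\Gamma_+\|=\|V\Gamma_-\|$, (A.1) gives
$$q_\pm(V)\ge\tfrac12\|V\Gamma_+\|^2\ge\tfrac\kappa2\|V\|^2 .$$
With $y=\|P_+-P_-\|+\eta/\sqrt\kappa$,
$$|q_+(V)-q_-(V)|\le C\|P_+-P_-\|\,\|V\Gamma_+\|^2+C\eta\|V\|\,\|V\Gamma_+\|\le Cy\min\{q_+(V),q_-(V)\}.$$
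Hence $\mathcal J_\pm\preceq(1+Cy)\mathcal J_\mp$. As $\|\mathcal J_\pm^{-1}\|_{\rm op}\le2/\kappa$, we get $\|\mathcal J_+^{-1}-\mathcal J_-^{-1}\|_{\rm op}\le Cy/\kappa$.

For any symmetric $H$, diagonalizing $H$ shows that $\|\sum_{a,b}H_{ab}V^{a\prime}V^b\|\le k\|H\|_{\rm op}$. Using $\|\Gamma_+-\Gamma_-\|\le2y$ and $\mu\le\gamma_0^2\kappa^2$, we obtain
$$\|M_+-M_-\|\le C\mu y/\kappa\le C\gamma_0\kappa\big(w+\eta/\sqrt\kappa+\|M_+-M_-\|\big).$$
For small $\gamma_0$ this gives $\|M_+-M_-\|\le C\gamma_0\kappa w+C\eta$. The product formula for $\Delta_\pm$ gives
$$\|\Delta_+-\Delta_-\|\le C\mu(\|X_+-X_-\|+\|P_+-P_-\|)+C\|M_+-M_-\|,$$
and (A.7) follows.

Combining (A.1), (A.4), (A.6) and (A.7) yields $\kappa w^2/2\le(C\eta+C\gamma_0\kappa w)w$. For small $\gamma_0$, therefore,
$$\|\hat W(E)+\hat W(-E)\|\le C\eta/\kappa\qquad(E\in\mathcal E). \tag{A.8}$$

*Step 6: conclusions.* By (E1) and the symmetry of $\mathcal E$,
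$$\mathbb E[\hat W;E\in\mathcal E]=\tfrac12\,\mathbb E[\hat W(E)+\hat W(-E);E\in\mathcal E].$$
So (A.8) and (A.3) prove (a).

For (b), let $\zeta$ be the norm of the projection of $E_{22}(E_{22}'E_{22})^{-1}$ onto the $k$-dimensional space $\{V_{22}:V\in\mathcal L\}$. Then $|f'(0)[V]|\le\zeta\|V_{22}\|$. The matrix being projected is an odd Lipschitz function of $E$ on $\mathcal E$, so Lemma 2 gives $\mathbb E[\zeta^2;E\in\mathcal E]\le Ck/n$. On $\mathcal E$, (A.4) and (A.6) give
$$\tfrac12\|\hat W_{22}\|^2\le C(\eta+\mu)\|\hat W\|+\zeta\|\hat W_{22}\|.$$
By (A.1), $\|\hat W\|\le C(\eta+\mu)/\kappa+2\zeta/\sqrt\kappa$. Since $\mu\le\kappa$, we have $\mu^2/\kappa^2\le k/(\kappa n)$. Together with (A.3), this proves (b).

For (c), the matrix $\Psi^{-1/2}AS^{1/2}$ equals $F'D$ in the present coordinates, up to an orthogonal factor on the right. The quantity to be bounded is thus $\max_t\|u_t'\hat R^{-1}F'D\|$. Here $u_1,\dots,u_T$ are fixed unit vectors, the normalized and rotated rows of $\Psi^{-1/2}$.

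With $G=F-\hat W$, the likelihood equation for $R$ gives $\hat R\succeq\Sigma_{\hat W}\succeq\chi^{-1}(I+G'G)$, whether or not $E\in\mathcal E$. Also $F'F\preceq2(1+\|\hat W\|^2)(I+G'G)$. Hence $\|\hat R^{-1}F'\|_{\rm op}\le2\chi(1+\|\hat W\|)$, and (A.3) handles the complement of $\mathcal E$.

On $\mathcal E$, let $J$ be the first $d$ columns of $I_T$, so that $\hat R^{-1}F'D=\Gamma_+P_+^{-1}J$. With $X_0=[D,E_2]$, this differs in norm by at most $C(\eta+\mu+\|\hat W\|)$ from
$$\Gamma_0(X_0'X_0)^{-1}J=\begin{pmatrix}0\\-(E_{22}'E_{22})^{-1}E_{12}'\end{pmatrix}.$$
The last matrix is odd and Lipschitz on $\mathcal E$. By Lemma 2, the $Td\le T^2$ coordinates of its products with the $u_t'$ agree on $\mathcal E$ with sub-Gaussian variables of scale $C/\sqrt n$. The expected largest norm of these products is therefore at most $C\sqrt{d\log T/n}$. With (b), this proves (c). $\square$

### 6.3. Lemmas

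For a matrix $G$ with singular values $\sigma_j$, put
$$\ell(G)=\sum_j\log(1+\sigma_j^2),\qquad\nu(G)=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}.$$

**Lemma 1.** *Assume (E1)–(E3). Let $\mathcal G$ be a linear space of $n\times T$ matrices of dimension at most $k+1$. Let $0<\gamma\le1/8$ and $n\gamma^2\ge C_1(T+k)$, where $C_1$ is a large constant depending on $K$. Let $\chi\in[1,\infty]$ be the least number such that*
$$\chi^{-1}(I+G'G)\preceq(E+G)'(E+G)\preceq\chi(I+G'G)\qquad\text{for all }G\in\mathcal G.$$

*(i) $\mathbb E\chi^j\le C^j$ for $1\le j\le n/16$.*

*(ii) There is a closed set $\mathcal E=-\mathcal E$, with $P(E\notin\mathcal E)\le Ce^{-cn\gamma^2}$, on which $\chi\le2$ and, for all $G\in\mathcal G$ and $v\in\mathbb R^T$,*
$$\|E'E-I\|_{\rm op}\le\gamma,\qquad\|E'Gv\|\le\gamma\|Gv\|, \tag{A.9}$$
$$\big|\log\det(E+G)'(E+G)-\log\det E'E-\ell(G)\big|\le C\gamma\{1+\nu(G)\}. \tag{A.10}$$

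*Proof.* We begin with (ii). For a unit vector $v$, the function $\|Ev\|$ is 1-Lipschitz and has second moment one. By (E2), $|\|Ev\|^2-1|\le\gamma/2$ except with probability $Ce^{-cn\gamma^2}$. A union bound over a $1/4$-net of the sphere, of size at most $9^T$, gives the first part of (A.9).

For the second part, apply Lemma 2 to $E$ and the cubic map $(G,v,u)\mapsto Gvu'$. This map has at most $k+1+2T$ parameters, and we take $x=c\gamma\sqrt n$.

Next, $E\mapsto E(E'E)^{-1}$ is odd and Lipschitz where $\|E'E-I\|_{\rm op}\le\gamma$. For each $j=0,\dots,T$, apply Lemma 2 to it and to the cubic map $(G,U,\tilde U)\mapsto G(I-U\tilde U')$, where $U,\tilde U\in\mathbb R^{T\times j}$. There are at most $k+1+2jT$ parameters, and we take $x=c\gamma\sqrt{n(1+j)}$. The failure probabilities sum to at most $Ce^{-cn\gamma^2}$. Outside these events, for all $j,G,U,\tilde U$,
$$|\langle E(E'E)^{-1},G(I-U\tilde U')\rangle|\le\gamma\sqrt{1+j}\,\|G(I-U\tilde U')\|. \tag{A.11}$$

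Let $\mathcal E$ be the set on which (A.9) and (A.11) hold. On it, $\|(E+G)v\|^2$ is within a factor $1\pm2\gamma$ of $\|v\|^2+\|Gv\|^2$, so $\chi\le2$.

To prove (A.10), put $\Omega=E'E$, $Q=E\Omega^{-1/2}$, $H=G\Omega^{-1/2}$ and $M=I+H'H$. Then
$$\log\det(E+G)'(E+G)-\log\det\Omega=\ell(H)+\log\det(I+\Xi),$$
where $\Xi=M^{-1/2}(Q'H+H'Q)M^{-1/2}$. The squared singular values of $H$ lie between $(1+\gamma)^{-1}$ and $(1-\gamma)^{-1}$ times those of $G$. So $\nu(H)\le2\nu(G)$ and $|\ell(H)-\ell(G)|\le C\gamma\nu(G)$.

By (A.9), $\|Q'Hv\|\le2\gamma\|Hv\|$ for every $v$. Hence $\|\Xi\|_{\rm op}\le4\gamma\le1/2$, and
$$|\log\det(I+\Xi)-\operatorname{tr}\Xi|\le\|\Xi\|^2\le16\gamma^2\nu(H).$$

It remains to bound the trace. Take a singular value decomposition $H=\sum_i\sigma_iu_iv_i'$ with $\sigma_i>0$, and put $q_i=u_i'Qv_i$. Then $|q_i|\le2\gamma$ and $\operatorname{tr}\Xi=2\sum_iq_i\sigma_i/(1+\sigma_i^2)$. Since
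$$\Big|\frac\sigma{1+\sigma^2}-\sigma1\{\sigma\le1\}\Big|\le\frac{\sigma^2}{1+\sigma^2},$$
the trace is within $4\gamma\nu(H)$ of $2\sum_{\sigma_i\le1}q_i\sigma_i$.

Let the columns of $V$ be the $v_i$ with $\sigma_i>1$, of which there are at most $2\nu(H)$. Put $U=\Omega^{-1/2}V$ and $\tilde U=\Omega^{1/2}V$. Then $G(I-U\tilde U')=H(I-VV')\Omega^{1/2}$, which has norm at most $2\sqrt{2\nu(H)}$. Moreover,
$$\sum_{\sigma_i\le1}q_i\sigma_i=\langle Q,H(I-VV')\rangle=\langle E\Omega^{-1},G(I-U\tilde U')\rangle .$$
By (A.11), this is at most $2\gamma\{1+2\nu(H)\}$ in absolute value. This proves (A.10).

For (i), let $\mathcal K$ be the set of unit vectors of the form $(v,Gv)$, and let $s=\inf_{(v,w)\in\mathcal K}\|Ev+w\|$. Then $\chi\le\max(s^{-2},1+\|E\|_{\rm op}^2)$. Let $y$ exceed a large constant. The median of $\|E\|_{\rm op}$ is at most 2, so (E2) gives $P(\|E\|_{\rm op}>y)\le y^{-n}$.

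By Lemma 3, $\mathcal K$ has a $y^{-3}$-net of size at most $(Cy^3)^{2(k+1+T)}$. If $\|E\|_{\rm op}\le y$ and $s<y^{-2}$, some net point satisfies $\|Ev+w\|\le3y^{-2}$. At that point
$$1\le\|v\|+\|w\|\le(1+y)\|v\|+3y^{-2},$$
so $\|v\|\ge1/(2y)$. By (E3), each net point with $\|v\|\ge1/(2y)$ contributes probability at most $(6K/y)^n$. Therefore
$$P(\chi>y^4)\le y^{-n}+(Cy^3)^{2(k+1+T)}(6K/y)^n\le(C/y)^{n/2}.$$
Integrating this tail proves (i). $\square$

The last two lemmas combine standard tools, and we claim no novelty for them.

**Lemma 2.** *Assume (E1) and (E2). Let $\varphi$ be an odd $L$-Lipschitz map from a closed symmetric set $\mathcal A$ of matrices into a Euclidean space. There is a random vector $\xi$, equal to $\varphi(E)$ when $E\in\mathcal A$, such that for every unit vector $h$,*
$$P(|\langle\xi,h\rangle|>x)\le2\exp\{-nx^2/(KL)^2\}.$$
*If $\mathcal K$ is as in Lemma 3, then $\sup_{h\in\mathcal K}|\langle\xi,h\rangle|\le CL(\sqrt p+x)/\sqrt n$ with probability at least $1-2e^{-x^2}$.*

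*Proof.* By Kirszbraun's theorem, $\varphi$ has an $L$-Lipschitz extension $\bar\varphi$ to all matrices. Put $\xi=\{\bar\varphi(E)-\bar\varphi(-E)\}/2$. It has mean zero by (E1), and (E2) gives the first claim.

For the second, we use Dudley's inequality in tail form (17, Theorem 8.1.6). If a process has increments of sub-Gaussian norm at most $\sigma$ times the distance, then with probability at least $1-2e^{-x^2}$ its oscillation is at most
$$C\sigma\Big\{\int_0^\infty\sqrt{\log N(\rho)}\,d\rho+x\cdot\text{diameter}\Big\},$$
where $N(\rho)$ is the covering number of the index set. Apply this on $\mathcal K\cup\{0\}$. By Lemma 3 the integral is at most $C\sqrt p$. $\square$

**Lemma 3.** *Let $\Phi$ map $\mathbb R^p$ into a Euclidean space, with polynomial coordinates of degree at most three. For $0<\rho\le2$, the set $\mathcal K=\{\Phi(z)/\|\Phi(z)\|:\Phi(z)\ne0\}$ has a $\rho$-net of size at most $(C/\rho)^{2p}$.*

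*Proof.* We use Dudley's random separation argument (8); see (19) for related covering bounds. Warren's theorem (18, Theorem 3) states that $m\ge p$ real polynomials of degree at most $q$ in $p$ variables realize at most $(4eqm/p)^p$ sign patterns without zeros.

Take $N$ points of $\mathcal K$ at mutual distance at least $\rho$. A Gaussian random hyperplane through the origin separates a given pair with probability at least $\rho/\pi$. By a union bound, some $m=p+\lfloor2\pi\rho^{-1}\log N\rfloor$ hyperplanes separate all pairs and contain none of the points.

Composing their linear forms with $\Phi$ gives $N\le(12em/p)^p$. So $y=N^{1/p}$ satisfies
$$y\le12e(1+2\pi\rho^{-1}\log y)\le C\rho^{-1}\sqrt y,$$
and $N\le(C/\rho)^{2p}$. A maximal separated set is a net. $\square$

### 6.4. Proofs of the Propositions

*Proof of Proposition 1.* Let $G=F-W$. We use two facts about positive semidefinite matrices. Principal minors are monotone in the semidefinite order. Also, $\det\{M+\operatorname{diag}(x)\}$ is a polynomial in $x$ whose coefficients are principal minors of $M$, and so are nonnegative.

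(a) Let $w_t$ be the columns of $W$. On the principal submatrix indexed by $J$, the hypothesis gives $(G'G)_J\succeq\tau\{F'F+\operatorname{diag}(\|w_t\|^2)\}_J$. Hence
$$\det(G'G)_J\ge\tau^{d+1}\sum_{t\in J}\|w_t\|^2\det(F'F)_{J\setminus\{t\}} .$$
Sum over $J$. Write $F'F=BB'$, with $B$ as in Section 6.1, and let $b_t'$ be row $t$ of $B$. By Cauchy–Binet, the coefficient of $\tau^{d+1}\|w_t\|^2$ is $\det(B'B-b_tb_t')=e_d(F)(1-\Pi_{tt})$.

(b) Let $H$ be the projection onto $\mathcal C$. Since $HW=W$,
$$G'G=F'(I-H)F+G'HG\succeq\tau F'F+G'HG .$$
Use the coordinates of Section 6.2. For $t>d$, the principal minor of the right side on $\{1,\dots,d,t\}$ is at least $\tau^de_d(F)(G'HG)_{tt}$. These diagonal entries sum to $\|W_2\|^2\ge\omega\|W\|^2$.

(c) Let $s_j=\sum_{i\ge j}\sigma_i^2(G)$, the squared distance from $G$ to the matrices of rank less than $j$. Since $F$ has rank $d$, the hypothesis gives $s_{d+1}\ge\tau\|W\|^2$.

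Let $j\le d$. If $\|W\|^2\ge\lambda_j/4$, then $s_j\ge s_{d+1}\ge\tau\lambda_j/4$. Otherwise Weyl's inequality gives $s_j\ge\lambda_j/4$. Finally, $je_j(G)\ge s_je_{j-1}(G)$, because deleting any $j-1$ squared singular values leaves a sum of at least $s_j$. Multiplying these inequalities for $j\le d+1$ proves the claim. $\square$

*Proof of Proposition 2.* Let $(z_i,\delta_i)$ be standard bivariate normal with correlation $1/\sqrt2$. Let $Z_i=z_iu$, where $u$ is the last coordinate vector. Choose $a\perp u$ with $\|a\|^2=L$, put $s=1/(4\sqrt L)$, and define
$$A_\pm=a\pm su,\qquad\theta_\pm=\mp s/\sqrt2,\qquad\Psi_\pm=I+\tfrac12(aa'-A_\pm A_\pm').$$
Then $\|\Psi_\pm-I\|_{\rm op}\le s\sqrt L+s^2/2<1/3$. Take $N(0,\Psi_\pm)$ errors independent of $(z_i,\delta_i)$. In both models
$$Y_i\mid z_i\sim N\big(z_ia/\sqrt2,\ I+aa'/2\big),$$
and $|\theta_+-\theta_-|=(8L)^{-1/2}$. This proves the first two claims.

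The eigenvalues of $\Psi_\pm^{-1}$ lie in $[3/4,3/2]$. The bounds on $\lambda$ and $\|b\|_Z$ follow from the law of large numbers. Moreover,
$$\omega=\min_x\frac{\|\Psi_\pm^{-1/2}(u-xA_\pm)\|^2}{\|\Psi_\pm^{-1/2}u\|^2}\ge\frac12\cdot\frac L{L+s^2}\ge\frac8{17}.$$
Proposition 1(b) holds with $\tau\to1/2$ in probability. Since $4/17>1/5$, we have $\kappa\ge1/5$ with probability tending to one. $\square$

## References

1. Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
2. Avarucci, M. and Zaffaroni, P. (2019). Robust nearly-efficient estimation of large panels with factor structures. arXiv:1902.11181.
3. Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77, 1229–1279.
4. Bai, J. (2024). Likelihood approach to dynamic panel models with interactive effects. *Journal of Econometrics* 240, 105636.
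5. Bai, J. and Li, K. (2014). Theory and methods of panel data models with interactive effects. *Annals of Statistics* 42, 142–170.
6. Chen, K. and Freeman, H. (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.
7. Chen, S. and Banerjee, A. (2016). Alternating estimation for structured high-dimensional multi-response models. arXiv:1606.08957.
8. Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability* 6, 899–929.
9. Fazel, M., Hindi, H. and Boyd, S. (2003). Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *Proceedings of the American Control Conference*, 2156–2162.
10. Hayakawa, K. and Yamagata, T. (2026). A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects. arXiv:2612.21272.
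11. Kackar, R. N. and Harville, D. A. (1981). Unbiasedness of two-stage estimation and prediction procedures for mixed linear models. *Communications in Statistics, Theory and Methods* 10, 1249–1261.
12. Kakwani, N. C. (1967). The unbiasedness of Zellner's seemingly unrelated regression equations estimators. *Journal of the American Statistical Association* 62, 141–142.
13. Lockwood, J. R. and McCaffrey, D. F. (2007). Controlling for individual heterogeneity in longitudinal models, with applications to student achievement. *Electronic Journal of Statistics* 1, 223–252.
14. Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83, 1543–1579.
15. Moon, H. R. and Weidner, M. (2018). Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987.
16. Phillips, R. F. (2010). Iterated feasible generalized least-squares estimation of augmented dynamic panel data models. *Journal of Business & Economic Statistics* 28, 410–422.
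17. Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
18. Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 167–178.
19. Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
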